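\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}[1]{\mathbb{S}_{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\kendall}{k_\tau}
\newcommand{\mallows}{k_m^\nu}

\begin{document}

\title{\bf On short proofs for the spectra of kernels on rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kernels on rankings are often built from pairwise comparisons, and
their Fourier transforms determine what they can learn. Mania, Ramdas,
Wainwright, Jordan and Recht showed that the Kendall kernel has only two
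nonzero Fourier matrices, both of rank one, that the Mallows kernel is
universal and characteristic, and that polynomial kernels on $d$ items are
universal from degree $d-1$ onward. This paper gives short proofs of all three
theorems in full. For the Mallows and polynomial kernels, we consider the
probability that two rankings agree on a random set of pairs. This writes the
Fourier transform as a sum of squares in which a multiple of the identity
appears as a term. For the Kendall kernel, swapping two items bounds the rank
from above, and swapping two adjacent ranks gives the same bound from below.
The argument also shows that the Mallows kernel with bandwidth $\nu$ has no
eigenvalue below $(1-e^{-\nu})^{d-1}$, and this exponent is optimal.
\end{abstract}

\section{Introduction}

A person who ranks $d$ candidates, products or news sources implicitly answers
$\binom d2$ questions of the form ``do you prefer this item to that one?''
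The Kendall and Mallows kernels compare two people by counting the questions on
which they disagree. Although both depend on the same count, the first can
represent very few functions of a ranking, while the second can represent all
of them.

For a running example, suppose that an interviewer puts only some of the
questions to the respondents in Table~\ref{TabExample}, and groups together
those who answer alike. The three questions shown single out the first ranking,
since no other ordering of the four items answers yes to all of them. If the
questions are drawn at random, how likely are two rankings to land in the same
group? How likely is a ranking to be singled out? We will see that the first
probability is a kernel, and that the second bounds its spectrum from below.

\begin{table}[h!]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|c|}\hline
Respondent & Ranking & A over B? & B over C? & C over D?\\\hline\hline
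1 & A $>$ B $>$ C $>$ D & yes & yes & yes\\\hline
2 & A $>$ C $>$ B $>$ D & yes & no & yes\\\hline
3 & C $>$ D $>$ A $>$ B & yes & no & yes\\\hline
\end{tabular}
\caption{Three questions that determine the first ranking and confound the
other two.}
\label{TabExample}
\end{table}

Our subject is the three spectral theorems of \citet{mania}, which concern the
Kendall and Mallows kernels of \citet{jiao} and a polynomial family lying
between them. Together they form the main result of that paper, so we prove all
three. We keep their numbering as Theorems~\ref{ThmKendall}, \ref{ThmMallows}
and~\ref{ThmPoly}.

\subsection{Kernels on the symmetric group}

For the polynomial kernels, \citet{mania} prove strict positivity by showing
that the $d!$ feature vectors are linearly independent, using an induction with
a parity argument on a hypercube. They pass to the Mallows kernel by a Taylor
expansion and the Schur product theorem, and they also deduce that case from
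general theorems on Gaussian kernels. Positivity of the Mallows Gram matrix had
appeared earlier in mathematical physics \citep{bozejko,zagier}. The simplest
proof we know is that of \citet[Proposition 1]{bachoc}: the Gram matrix is a
principal submatrix of a matrix indexed by all $2^{\binom d2}$ answer patterns,
and the larger matrix is a Kronecker power of a positive definite $2\times2$
matrix. Bochner's theorem then gives the Fourier statement. This route does not
reach the polynomial kernels of degree $d-1$, for which the larger matrix is
singular when $d\ge3$.

For the Kendall kernel, \citet{mania} compute the transform entry by entry in
four permutation representations and compare ranks using James' submodule
theorem. Equivalent information is contained in work on the matrix of inversion
numbers \citep{renteln,reiner}; see also \citet{randriamaro}. The most direct
treatment we know is that of \citet{tsilevich}, who trace the observation to
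\citet{szwarc}. It writes the centered inversion number as a matrix coefficient
of the representation on skew-symmetric matrices, splits that representation
into irreducibles, computes the projections of a sign matrix onto them, and
applies the Schur orthogonality relations. It also yields the nonzero
eigenvalues, which are not part of Theorem~\ref{ThmKendall}.

Several of our ingredients are known. Sampling coordinates to compare binary
strings is familiar from \citet{indyk}. The probability of sharing a block of a
random partition is a positive semidefinite kernel \citep{davies}, and
characteristic kernels of this kind appear in \citet{panda} and
\citet{bleakley}. \citet{reiner} factor counts of agreements between rankings as
squares, and they use the subgroup and sign character that appear in our proof
of Theorem~\ref{ThmKendall}. Finally, \citet{mania} already use the facts that
$d-1$ comparisons can determine a ranking and that $p$ comparisons involve at
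most $2p$ items.

\subsection{Contributions}

Section~\ref{SecOverview} fixes notation, and Section~\ref{SecFeatures} states
our two tools, each of which has a proof of a few lines.
Proposition~\ref{PropSquares} is the standard identity that turns a feature map
into a sum of squares in the frequency domain. Proposition~\ref{PropAgree}
applies it to random questions.

Section~\ref{SecFourier} treats the Kendall and Mallows kernels. In our proof of
Theorem~\ref{ThmKendall}, one cancellation, equation~\eqref{EqSwap}, takes the
place of the computations in earlier proofs. We evaluate no Fourier matrix or
projection, and we need neither the orthogonality relations nor Fourier
inversion. Theorem~\ref{ThmMallows} follows by tossing a coin for each question.
The Kronecker proof of that theorem is already short, so the saving there is
mainly in what is assumed. We do not enlarge the space, and we use no theorem
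on Kronecker products, Hadamard products or Bochner transforms, only that $BB^\top$
is positive semidefinite. The resulting eigenvalue bound is
$(1-e^{-\nu})^{d-1}$, where the Kronecker proof gives
$(1-e^{-\nu})^{\binom d2}$.

Section~\ref{SecPoly} treats the polynomial kernels. Drawing $p$ questions with
replacement gives their positivity from the same proposition, so the linear
independence argument is no longer needed.

The only outside result that we use is Young's construction of the irreducible
representations, stated in Appendix~\ref{AppRep}. The positivity statements do
not need even that.

\section{An overview of kernels and transforms for rankings}
\label{SecOverview}

Throughout, $d\ge2$ and $N=\binom d2$. For symmetric matrices, $B\succeq B'$
means that $B-B'$ is positive semidefinite.

\paragraph{Rankings and comparisons.} A ranking is a permutation
$\sigma\in\Sym d$, with $\sigma(i)$ the rank of item $i$. Products are
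compositions, $e$ is the identity, and $\Sym m\subseteq\Sym d$ is the subgroup
that fixes $m+1,\dots,d$. For $i\ne j$, the \emph{comparison} of $i$ and $j$ is
the function
\[
x_{ij}(\sigma)=\sign\bigl(\sigma(j)-\sigma(i)\bigr).
\]
The pair $\{i,j\}$ is \emph{discordant} for $\sigma$ and $\pi$ if
$x_{ij}(\sigma)\ne x_{ij}(\pi)$. We write $n_d(\sigma,\pi)$ for the number of
discordant pairs.

\paragraph{Kendall and Mallows kernels.} Given a bandwidth $\nu>0$, put
$q=e^{-\nu}\in(0,1)$. The two kernels are
\begin{equation}
\label{EqKernels}
\kendall(\sigma,\pi)=1-\frac{2n_d(\sigma,\pi)}{N}
=\frac1N\sum_{i<j}x_{ij}(\sigma)x_{ij}(\pi),
\qquad
\mallows(\sigma,\pi)=q^{\,n_d(\sigma,\pi)}.
\end{equation}

\paragraph{Right-invariance.} For $f\colon\Sym d\to\RR$ and $\gamma\in\Sym d$,
we call $f^\gamma(\sigma)=f(\sigma\gamma)$ a \emph{relabeling} of $f$. Since
$x_{ij}^\gamma=x_{\gamma(i)\gamma(j)}$, every kernel that is a function of $n_d$
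is \emph{right-invariant}: $k(\sigma\gamma,\pi\gamma)=k(\sigma,\pi)$. For a
right-invariant kernel we write $k(\pi)=k(e,\pi)$, so that
$k(\sigma,\pi)=k(\pi\sigma^{-1})$.

\paragraph{Fourier transform.} By a \emph{representation} we mean a homomorphism
$\rho$ from $\Sym d$ to a group of real orthogonal matrices. The irreducible
representations $\rho_\lambda$ are indexed by the partitions
$\lambda=(\lambda_1,\lambda_2,\dots)$ of $d$. Like \citet{mania}, we take them in
Young's orthogonal form. The transform of $f$ at $\rho$ is
$\widehat f(\rho)=\sum_\sigma f(\sigma)\rho(\sigma)$, and a change of variable
gives
\begin{equation}
\label{EqShift}
\widehat{f^\gamma}(\rho)=\widehat f(\rho)\,\rho(\gamma)^\top .
\end{equation}

\paragraph{Universal and characteristic kernels.} Let $M_k=[k(\sigma,\pi)]$ be
the $d!\times d!$ Gram matrix. The kernel is \emph{universal} if the columns of
$M_k$ span all functions on $\Sym d$. It is \emph{characteristic} if
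\[
\mmd_k^2(P,Q)=(P-Q)^\top M_k(P-Q)
\]
is positive for all probability distributions $P\neq Q$. Both properties hold
when $M_k$ is strictly positive definite. The Gram matrix is itself a Fourier
transform: for the regular representation, defined on basis vectors by
$R(\gamma)u_\sigma=u_{\gamma\sigma}$, we have $\widehat k(R)=M_k$.

\section{Feature maps from random comparisons}
\label{SecFeatures}

We say that $k$ has \emph{features} $f_\alpha\colon\Sym d\to\RR$ with
\emph{weights} $w_\alpha\ge0$ if
\[
k(\sigma,\pi)=\sum_\alpha w_\alpha f_\alpha(\sigma)f_\alpha(\pi),
\]
where the sum is finite. For instance, the Kendall kernel has the features
$x_{ij}$, $i<j$, each with weight $1/N$.

\begin{proposition}
\label{PropSquares}
If a right-invariant kernel $k$ has features $f_\alpha$ with weights
$w_\alpha$, then for every representation $\rho$,
\[
d!\;\widehat k(\rho)=\sum_\alpha w_\alpha\,
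\widehat{f_\alpha}(\rho)\,\widehat{f_\alpha}(\rho)^\top .
\]
\end{proposition}

A kernel has many feature maps, and the work lies in choosing one. Products of
comparisons are the usual choice, but one must then prove that they span. We
use instead the indicators of the interviewer's groups, among which are the
indicators of single rankings. Say that two rankings \emph{agree on} a set $A$
of pairs if no pair in $A$ is discordant for them.

\begin{proposition}
\label{PropAgree}
Let $A$ be a random set of pairs that contains any given $d-1$ pairs with
probability at least $\varepsilon$. If the kernel
$k(\sigma,\pi)=\Pr(\sigma\text{ and }\pi\text{ agree on }A)$ is right-invariant,
then $\widehat k(\rho)\succeq\varepsilon I$ for every representation $\rho$.
\end{proposition}

\section{Fourier analysis of the Kendall and Mallows kernels}
\label{SecFourier}

The Kendall kernel is supported on at most two frequencies.

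\begin{theorem}
\label{ThmKendall}
The transform of the Kendall kernel is as follows.
\begin{enumerate}
\item[(a)] For $d=2$, we have $\widehat{\kendall}(\rho_{(2)})=0$ and
$\widehat{\kendall}(\rho_{(1,1)})=2$.
\item[(b)] For $d\ge3$, the matrix $\widehat{\kendall}(\rho_\lambda)$ has rank
one if $\lambda$ is $(d-1,1)$ or $(d-2,1,1)$, and is zero for every other
$\lambda$.
\end{enumerate}
\end{theorem}

The proof finds the rank in an arbitrary representation. It is the dimension of
the space of vectors that are fixed by $\Sym{d-2}$ and negated by the
transposition of $d-1$ and $d$. The regular representation then gives another
result of \citet{mania}.

\begin{corollary}
\label{CorRank}
The Gram matrix of $\kendall$ has rank $\binom d2$.
\end{corollary}

The Mallows kernel, on the other hand, has full rank at every frequency.

\begin{theorem}
\label{ThmMallows}
For every $\nu>0$ and every representation $\rho$,
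\[
\widehat{\mallows}(\rho)\succeq(1-e^{-\nu})^{d-1}I .
\]
In particular, $\widehat{\mallows}(\rho_\lambda)$ is strictly positive definite
for every $\lambda$, and $\mallows$ is universal and characteristic.
\end{theorem}

For two-sample testing, the case $\rho=R$ says that
$\mmd^2_{\mallows}(P,Q)\ge(1-e^{-\nu})^{d-1}\|P-Q\|_2^2$.

\section{The family of polynomial kernels}
\label{SecPoly}

For an integer $p\ge1$ and a real number $c>0$, define
\[
k_{p,c}(\sigma,\pi)=\bigl(1+c\,\kendall(\sigma,\pi)\bigr)^p .
\]
The polynomial, normalized polynomial and $\nu$-normalized polynomial kernels of
\citet{mania} are $k_{p,1}$, $k_{p,1/p}$ and $e^{-\nu N/2}k_{p,\,\nu N/(2p)}$.
The following theorem therefore covers all three.

\begin{theorem}
\label{ThmPoly}
Let $p\ge1$ and $c>0$.
\begin{enumerate}
\item[(a)] If $\lambda_1<d-2p$, then $\widehat{k_{p,c}}(\rho_\lambda)=0$.
\item[(b)] If $p\ge d-1$, then $\widehat{k_{p,c}}(\rho)$ is strictly positive
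definite for every representation $\rho$. In particular, $k_{p,c}$ is universal
and characteristic.
\end{enumerate}
\end{theorem}

In the original statement, the hypothesis of (a) is that $\lambda$ does not
dominate the partition $(m,1,\dots,1)$ with $m=\max\{d-2p,1\}$. This is the same
condition. Dominance requires $\lambda_1\ge m$, and $\lambda_1\ge m$ in turn
forces the first $j$ parts of $\lambda$ to sum to at least $m+j-1$.

The number $d-1$ cannot be lowered in Theorem~\ref{ThmMallows} or in
Theorem~\ref{ThmPoly}(b), as the next result shows. It is not used in the other
proofs. Its first assertion also follows from the work of \citet{varchenko} on
polynomials in Heaviside functions.

\begin{proposition}
\label{PropSharp}
There are distributions $P\ne Q$ on $\Sym d$ such that $\mmd_{k_{p,c}}(P,Q)=0$
whenever $p\le d-2$, and
$\mmd^2_{\mallows}(P,Q)\le(d-1)!\,(1-e^{-\nu})^{d-1}\|P-Q\|_2^2$ for all
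$\nu>0$.
\end{proposition}

\section{Conclusions}

Each of the three theorems reduces to a simple fact about comparisons. The
Mallows and polynomial kernels are universal because random questions have a
positive chance of singling out any given ranking. The rank of the Kendall
transform can be read off because exchanging two adjacent ranks changes exactly
one answer. As $\nu\to0$, our bounds determine the smallest Mallows eigenvalue
up to a factor that depends only on $d$. We have not tried to find the best
such factor.

\appendix

\section*{Outline}

Appendix~\ref{AppProofs} proves the two tools and the three theorems.
Appendix~\ref{AppRep} states Young's orthogonal form and two immediate
consequences, (Y1) and (Y2), which are used only for
Theorems~\ref{ThmKendall}(b) and~\ref{ThmPoly}(a). Appendix~\ref{AppMisc} proves
the two side results.

\section{Proofs of main results}
\label{AppProofs}

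\subsection{Proof of Proposition~\ref{PropSquares}}

Since $\rho(\pi)\rho(\sigma)^\top=\rho(\pi\sigma^{-1})$, the right-hand side
equals
\[
\sum_{\sigma,\pi}\sum_\alpha w_\alpha f_\alpha(\pi)f_\alpha(\sigma)\,
\rho(\pi\sigma^{-1})
=\sum_{\sigma,\pi}k(\pi\sigma^{-1})\,\rho(\pi\sigma^{-1})
=d!\;\widehat k(\rho). \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{PropAgree}}

Agreement on $A$ partitions $\Sym d$ into classes. Hence $k$ has as features the
indicators $\one_C$ of the sets $C\subseteq\Sym d$, with weights
$w_C=\Pr(C\text{ is a class})$. If $A$ contains the $d-1$ pairs of items that
are consecutive in $\sigma$, then by transitivity $\{\sigma\}$ is a class. Thus
$w_{\{\sigma\}}\ge\varepsilon$. Every term in Proposition~\ref{PropSquares} is
positive semidefinite, and keeping only the singletons gives
\[
d!\;\widehat k(\rho)\succeq\sum_\sigma\varepsilon\,\rho(\sigma)\rho(\sigma)^\top
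=d!\,\varepsilon I. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{ThmKendall}}

Let $s$ be the transposition of $d-1$ and $d$. For $d=2$ we have
$\kendall(e)=1$ and $\kendall(s)=-1$, so $\widehat{\kendall}(\rho)=I-\rho(s)$.
This is part (a).

Now let $d\ge3$, fix a representation $\rho$, and put $g=x_{d-1,d}$ and
$G=\widehat g(\rho)$. Every comparison is a relabeling of $g$, so
by~\eqref{EqShift} its transform is $G$ times an orthogonal matrix.
Proposition~\ref{PropSquares} gives $d!\,\widehat{\kendall}(\rho)=GG^\top$, which
has the same rank as $G$.

Let $H=\Sym{d-2}\times\{e,s\}$ be the group of permutations that preserve the
set $\{d-1,d\}$. Let
\[
W=\{v:\rho(h)v=g(h)v\text{ for all }h\in H\}
\]
be the space of vectors fixed by $\Sym{d-2}$ and negated by $s$. We show that
$\rank G=\dim W$.

\paragraph{Swapping two items.} An element $h\in H$ either fixes or swaps the
items $d-1$ and $d$, so $g^h=g(h)\,g$. By~\eqref{EqShift},
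$\rho(h)G^\top=g(h)G^\top$. The columns of $G^\top$ therefore lie in $W$, and
$\rank G\le\dim W$.

\paragraph{Swapping two ranks.} The rankings $\sigma$ and $s\sigma$ order every
pair alike, except for the two items that hold ranks $d-1$ and $d$. Hence
$g(s\sigma)=-g(\sigma)$ for $\sigma\in H$, and $g(s\sigma)=g(\sigma)$ otherwise.
It follows that
\begin{equation}
\label{EqSwap}
\bigl(I-\rho(s)\bigr)G
=\sum_\sigma\bigl(g(\sigma)-g(s\sigma)\bigr)\rho(\sigma)
=2\sum_{h\in H}g(h)\rho(h).
\end{equation}
The right-hand side multiplies each vector of $W$ by $2|H|$. So $G$ is injective
on $W$, and $\rank G\ge\dim W$.

\paragraph{Reading off the dimension.} Take $\rho=\rho_\lambda$. By (Y2), the
vectors fixed by $\Sym{d-2}$ are spanned by the standard tableaux that have
$1,\dots,d-2$ in the first row. Over all shapes there are only five such
tableaux (four when $d=3$), and (Y1) gives the action of $s$ on them:
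\begin{center}
\begin{tabular}{cccc}
rows containing $d-1$ and $d$ & shape $\lambda$ & action of $s$ & $\dim W$\\\hline
$(1,1)$ & $(d)$ & $+1$ & $0$\\
$(2,2)$, if $d\ge4$ & $(d-2,2)$ & $+1$ & $0$\\
$(1,2)$ and $(2,1)$ & $(d-1,1)$ & reflection of a plane & $1$\\
$(2,3)$ & $(d-2,1,1)$ & $-1$ & $1$
\end{tabular}
\end{center}
Every other shape has $W=0$. This proves part (b). \qed

\subsection{Proof of Theorem~\ref{ThmMallows}}

Put each pair into $A$ independently with probability $1-q$. Two rankings agree
on $A$ exactly when all their discordant pairs are left out, which has
probability $q^{n_d(\sigma,\pi)}=\mallows(\sigma,\pi)$.
Proposition~\ref{PropAgree} applies with $\varepsilon=(1-q)^{d-1}$. The
remaining assertions are the cases $\rho=\rho_\lambda$ and $\rho=R$. \qed

\subsection{Proof of Theorem~\ref{ThmPoly}}

Let $B_j(\rho)$ be the transform of the pointwise power $(\kendall)^j$, so that
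\begin{equation}
\label{EqBinomial}
\widehat{k_{p,c}}(\rho)=\sum_{j=0}^p\binom pj c^jB_j(\rho).
\end{equation}
By~\eqref{EqKernels}, the kernel $(\kendall)^j$ has the products of $j$
comparisons as features. In particular, $B_j(\rho)\succeq0$ by
Proposition~\ref{PropSquares}.

\paragraph{Part (a).} Put $m=d-2p>\lambda_1$. By Proposition~\ref{PropSquares}
and~\eqref{EqBinomial}, it suffices to show that $\widehat f(\rho_\lambda)=0$
for each product $f$ of at most $p$ comparisons. Such a product involves at most
$2p$ items, and by~\eqref{EqShift} we may relabel so that none of them is among
$1,\dots,m$. Then $f^h=f$ for $h\in\Sym m$, so by~\eqref{EqShift} the columns of
$\widehat f(\rho_\lambda)^\top$ are fixed by $\Sym m$. Since $\lambda_1<m$, they
are zero by (Y2).

\paragraph{Part (b).} Let $A$ consist of $p$ pairs drawn uniformly and
independently, with replacement. Two rankings agree on $A$ with probability
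$(1-n_d/N)^p=2^{-p}k_{p,1}$. Since $p\ge d-1$, the set $A$ contains any given
$d-1$ pairs with probability at least $N^{-(d-1)}$. By
Proposition~\ref{PropAgree}, $\widehat{k_{p,1}}(\rho)$ is strictly positive
definite. For general $c$, equation~\eqref{EqBinomial} gives
$\widehat{k_{p,c}}(\rho)\succeq\min\{1,c\}^p\,\widehat{k_{p,1}}(\rho)$. The last
assertion is the case $\rho=R$. \qed

\section{Background in representation theory}
\label{AppRep}

A \emph{standard tableau} of shape $\lambda$ places $1,\dots,d$ in left-aligned
rows of lengths $\lambda_1,\lambda_2,\dots$, increasing along each row and down
each column. The \emph{content} of an entry is its column number minus its row
number.

\subsubsection*{Young's orthogonal form}

The representation $\rho_\lambda$ has an orthonormal basis $\{v_T\}$ indexed by
the standard tableaux of shape $\lambda$. The transposition $s_i$ of $i$ and
$i+1$ acts by
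\[
\rho_\lambda(s_i)\,v_T=r^{-1}v_T+\sqrt{1-r^{-2}}\;v_{s_iT}.
\]
Here $r$ is the content of $i+1$ minus that of $i$, the tableau $s_iT$ has these
two entries exchanged, and the last term is omitted when $r=\pm1$. These
formulas define a complete list of pairwise inequivalent irreducible
representations \citep[Section 3.4]{james}.

\subsubsection*{Two consequences}

\begin{enumerate}
\item[(Y1)] \emph{The transposition $s_i$ fixes $v_T$ if $i$ and $i+1$ share a
row of $T$, and negates $v_T$ if they share a column. Otherwise it acts as a
reflection on the plane spanned by $v_T$ and $v_{s_iT}$.}

The first two cases have $r=1$ and $r=-1$. In the third, exchanging the entries
changes the sign of $r$, so the $2\times2$ block is an involution of trace zero.

\item[(Y2)] \emph{For $1\le m\le d$, the vectors fixed by $\Sym m$ are spanned
by those $v_T$ for which $1,\dots,m$ lie in the first row of $T$.}

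To see this, group the tableaux by the positions of the entries larger than $m$.
By the formula, $\Sym m$ acts on the span of each group as $\rho_\mu$, where
$\mu$ is the shape occupied by $1,\dots,m$. An irreducible representation has a
nonzero fixed vector only if it is the trivial one, which is $\mu=(m)$.
\end{enumerate}

\section{Miscellaneous proofs}
\label{AppMisc}

\subsection{Proof of Corollary~\ref{CorRank}}

For $d=2$ the Gram matrix has rows $(1,-1)$ and $(-1,1)$. For $d\ge3$, take
$\rho=R$ in the proof of Theorem~\ref{ThmKendall}. A vector $v$ lies in $W$
exactly when $v_{h\sigma}=g(h)v_\sigma$ for all $h\in H$ and all $\sigma$. This
leaves one free coordinate for each coset $H\sigma$, so
$\dim W=d!/|H|=\binom d2$. \qed

\subsection{Proof of Proposition~\ref{PropSharp}}

Given signs $y=(y_2,\dots,y_d)$, build a ranking $\sigma_y$ by starting with
item $1$ and inserting $j=2,\dots,d$ in turn, at the end if $y_j=1$ and at the
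front if $y_j=-1$. Then $x_{ij}(\sigma_y)=y_j$ for $i<j$. Put
$\chi(y)=\prod_jy_j$, and let $P$ and $Q$ be uniform on the rankings $\sigma_y$
with $\chi(y)=1$ and $\chi(y)=-1$ respectively.

On these rankings, a product of at most $d-2$ comparisons does not depend on
some $y_j$. Flipping that sign exchanges $P$ and $Q$, so the product has the
same mean under both. For $p\le d-2$, all features of $k_{p,c}$ are such
products, and hence $\mmd_{k_{p,c}}(P,Q)=0$.

Next, $\mallows(\sigma_y,\sigma_z)=\prod_{j:\,y_j\ne z_j}q^{j-1}$, and so
\[
\sum_z\mallows(\sigma_y,\sigma_z)\chi(z)=\chi(y)\prod_{j=2}^d(1-q^{j-1}).
\]
The vector $P-Q$ is proportional to $\chi$ on these rankings and is zero
elsewhere. Therefore
$\mmd^2_{\mallows}(P,Q)=\|P-Q\|_2^2\prod_{j=1}^{d-1}(1-q^j)$, and the claim
follows from $1-q^j\le j(1-q)$. \qed

\end{document}
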